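# Exact Minimax and Adaptive Constants for Quadratic Functionals in the Sparse Zone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the squared norm of a $d$-dimensional Gaussian mean, with known noise level, over $l_p$ balls with $0\le p<2$. The size $k$ of the ball, which for $p=0$ is the number of nonzero coordinates, satisfies $\log d\ll k\ll\sqrt d$. For $p<1$ the Euclidean norm is also restricted. The order of the minimax risk is known, and we find its exact constant. It is governed by a threshold $\tau\sqrt{\log(d/k^2)}$, where $\tau$ is the free boundary point of an obstacle problem for subharmonic functions. As $\log k/\log d$ goes from $0$ to $1/2$, $\tau^2$ goes from $2$ to $4/\pi$. When $k$ is a power of $d$, the threshold lies strictly above the signal detection boundary and strictly below the level used by the known thresholding estimators. We also construct a sharp adaptive estimator. Not knowing $k$ costs exactly a factor $2$ when $\log^2d\le k\le\sqrt d\,(\log d)^{-\pi/(8-2\pi)}$, and we determine the cost for larger $k\ll\sqrt d$ as well. The same threshold gives the exact minimax risk for the norm and, when $p=0$, for the sum of the coordinates and other additive Lipschitz functionals.

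**Mathematics Subject Classifications:** primary 62C20; secondary 62G20, 31A05

**Key Words and phrases:** Adaptive estimation, exact constants, obstacle problem, optimal recovery, quadratic functionals, sparsity.

## 1 Introduction

We ask how accurately the energy of a signal can be estimated, down to the exact constant, and how much is lost when the size of the parameter space is unknown. We answer both questions for sparse signals.

Ibragimov, Nemirovskii and Khasminskii (1986) and Bickel and Ritov (1988) found that quadratic functionals have a regular regime, with the parametric rate, and an irregular one. Donoho and Nussbaum (1990) obtained the best quadratic estimators by treating the functional as linear in the squared coordinates. Efromovich and Low (1996) showed that adaptation costs a logarithmic factor. Klemelä (2006), which is our starting point, asked for exact adaptive constants and approached them through optimal recovery, for $l_p$ bodies with $p>2$.

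For $p<2$ quadratic estimators can miss even the rate. Cai and Low (2005, 2006) found the minimax and adaptive rates for weighted bodies. The work closest to ours is that of Collier, Comminges and Tsybakov (2017), who found the rates for unweighted balls. For $k\ll\sqrt d$ nonzero coordinates and unit noise, the error has order $k\log(d/k^2)$. Their estimators discard observations below about $\sqrt{2\log(d/k^2)}$, and their lower bounds in this zone come from testing against the zero signal. That testing problem was solved exactly by Ingster (1997); see also Donoho and Jin (2004). To our knowledge the exact estimation risk has remained open.

One might expect the constant to come either from thresholding or from testing. In general it comes from neither. Thresholding can be improved by a filter of very large amplitude. On the other hand, a signal that is easy to tell from zero may be impossible to tell from a much sparser signal of negligible energy. The two effects meet at a level determined by a problem of potential theory.

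We observe
$$y_i=\theta_i+\varepsilon\xi_i,\qquad i=1,\dots,d,\tag{1}$$
where the $\xi_i$ are independent standard Gaussian variables and $\varepsilon>0$ is known. The target is $Q(\theta)=\sum_i\theta_i^2$. For fixed $0\le p<2$, with the convention $0^0=0$, let
$$B_{p,k}=\Big\{\theta:\sum_i|\theta_i/\varepsilon|^p\le k\Big\},\qquad \Theta_{p,k}=\{\theta\in B_{p,k}:\|\theta\|_2\le\varepsilon k\}.\tag{2}$$
The bound on $\|\theta\|_2$ keeps the parametric error $\varepsilon\|\theta\|_2$ from dominating. It holds automatically when $p\ge1$. Limits are taken as $d\to\infty$, and the *sparse zone* is
$$k/\log d\to\infty,\qquad k^2/d\to0.\tag{3}$$

We prove the following results.

1. We find a threshold $\lambda_k$ such that, under (3), the minimax error over $\Theta_{p,k}$ is asymptotically $\frac12\varepsilon^2k\lambda_k^{2-p}$. For example, if $p=0$ and $\log k/\log d\to1/2$, the minimax root mean squared error is asymptotically
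$$\frac2\pi\,\varepsilon^2k\log(d/k^2).$$
2. We find the exact adaptive risk for unknown $k\in[\log d,\sqrt d)$. One estimator attains it for all $p<2$, and the same estimator is efficient in the regular case.
3. We show that $\lambda_k$ also gives the exact minimax risk for the norm and, when $p=0$, for additive Lipschitz functionals.

Several ingredients are borrowed. Unbiased estimation of entire functions and the construction of priors by duality appear in Lepski, Nemirovski and Spokoiny (1999). Polyanskiy and Wu (2019) combine such duality with complex analysis to obtain rates. Our approximation lemma resembles results on weighted polynomials (Saff and Totik, 1997) and is proved by Hörmander's $\bar\partial$ method. The penalized maximum in the adaptive estimator is due to Laurent and Massart (2000), and the preliminary test is a form of higher criticism. The quantity $\log(d\log d/k^2)$ appears in the adaptive rates of Collier, Comminges, Tsybakov and Verzelen (2018) for the linear functional.

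Section 2 contains the estimators, the results and a discussion. The obstacle problem is studied in Section 3, and the minimax theorem is proved in Section 4. The remaining proofs are in the appendices.

We write $a\sim b$ if $a/b\to1$, and $\|X\|_{L_r}=(E|X|^r)^{1/r}$. A complex variable is written $z=x+iw$. The standard normal density is $\phi$.

## 2 Definition of the estimator and results

For $1\le k<\sqrt d$ put
$$\sigma_k^2=\log\frac d{k^2},\qquad h_k=\frac{\log k}{\sigma_k^2},\qquad \ell=\log\log d,\qquad s_k^2=\sigma_k^2+\ell.\tag{4}$$
If $\log k/\log d\to\gamma\in[0,1/2]$, then $h_k\to\gamma/(1-2\gamma)\in[0,\infty]$.

### 2.1 Definition of the estimator

We describe the estimators for $\varepsilon=1$. In general they are applied to $y/\varepsilon$ and multiplied by $\varepsilon^2$.

**Threshold.** For $0\le h\le\infty$, let $\mathcal S_h$ be the set of subharmonic functions $u$ on $\mathbf C$ such that, for all real $x$ and $w$,
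$$u(x+iw)\le x^2+w^2-1,\qquad u(x+iw)\le w^2+h,\qquad u(x)\le0.\tag{5}$$
Let $u_h$ be the pointwise supremum of $\mathcal S_h$, and define
$$\tau(h)=\inf\{x\ge0:u_h(x)=0\},\qquad \lambda_k=\tau(h_k)\,\sigma_k.\tag{6}$$

To interpret (5), consider a statistic $\sum_if(y_i)$ and think of $u(z)$ as $2\sigma_k^{-2}\log|\int f(y)\phi(y-\sigma_kz)\,dy|$. The first constraint limits the variance from the zero coordinates. The second limits the variance from the nonzero coordinates. The third limits the bias.

**Scale of estimators.** Fix $0<\delta<1/2$. For each trial value $m$ of the sparsity, Lemma 7 provides an even filter $f_m$, given by (19). Its mean at $t$ is close to $t^2$ when $|t|\ge(1+\delta)\lambda_m$. Put
$$\widehat Q_m=\sum_{i=1}^d\{f_m(y_i)-Ef_m(\xi_1)\}.\tag{7}$$
When $k$ is known, we use $\widehat Q_k+\frac12(1+\delta)^2k\lambda_k^{2-p}$.

**Grid.** Let $M$ be the set of powers of two in $[1,\sqrt d)$, and let $M(a)=\{m\in M:\sigma_m^2\ge a\ell\}$. Put $A=\max(1,3/\eta)$, where $\eta=\eta(\delta)$ is the constant in Lemma 7.

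**Adaptive estimator.** Let $q_m=P(|\xi_1|>2s_m)$ and
$$N_m=\#\{i:|y_i|>2s_m\}-dq_m,\qquad t_m=\ell\,m\,e^{-s_m^2/2}.\tag{8}$$
Set $\hat a=1/4$ if $N_m>t_m$ for some $m\in M\setminus M(A)$, and set $\hat a=A$ otherwise. The adaptive estimator is
$$Q^*=\max_{m\in M(\hat a)}(\widehat Q_m-m),\tag{9}$$
with $\delta=\delta_d$ tending to zero sufficiently slowly. It does not depend on $k$, $p$ or the loss.

### 2.2 Results

Fix $\rho\ge1$. The risk of an estimator $\hat T$ of a functional $T$ over a set $\Theta$ is
$$\mathcal R(\hat T,T,\Theta)=\sup_{\theta\in\Theta}\big(E_\theta|\hat T-T(\theta)|^\rho\big)^{1/\rho}.$$
The minimax and adaptive normalizing factors are
$$\psi_k=\varepsilon^2k\lambda_k^{2-p},\qquad \tilde\psi_k=\varepsilon^2k\max(\lambda_k,s_k)^{2-p}.\tag{10}$$

**Theorem 1** *Let $0\le p<2$ and assume (3). Then, with infima over all estimators,*
$$\inf_{\hat Q}\mathcal R(\hat Q,Q,\Theta_{p,k})\sim\tfrac12\psi_k,\qquad \inf_{\hat T}\mathcal R(\hat T,\|\cdot\|_2,B_{p,k})\sim\tfrac12\psi_k^{1/2}.$$

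Now suppose that $k$ is only known to lie in $K=[\log d,\sqrt d)$.

**Theorem 2** *The sequence $\delta_d$ can be chosen so that the following holds for every $0\le p<2$ and $\rho\ge1$.*

*(i) The estimator (9) satisfies*
$$\limsup_{d\to\infty}\ \sup_{k\in K}\ \sup_{\theta\in B_{p,k}}\tilde\psi_k^{-1}\big\|Q^*-Q(\theta)-2\varepsilon\langle\theta,\xi\rangle\big\|_{L_\rho}\le1.\tag{11}$$
*In particular, $\limsup_d\sup_{k\in K}\mathcal R(Q^*,Q,\Theta_{p,k})/\tilde\psi_k\le1$.*

*(ii) If estimators $\hat Q$ satisfy $\sup_{k\in K}\mathcal R(\hat Q,Q,\Theta_{p,k})/\tilde\psi_k=O(1)$, then*
$$\liminf_{d\to\infty}\ \inf_{\log^2d\le k<\sqrt d}\mathcal R(\hat Q,Q,\Theta_{p,k})/\tilde\psi_k\ge1.$$

By (ii), no estimator with the adaptive rate improves on $Q^*$ along any sequence $k\ge\log^2d$ in $K$. In the regular case, where $\theta\in B_{p,k}$ and $\varepsilon\|\theta\|_2/\tilde\psi_k\to\infty$, (11) gives the efficient risk $E_\theta(Q^*-Q)^2\sim4\varepsilon^2Q(\theta)$.

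### 2.3 Discussion

#### 2.3.1 The value of the constant

**Theorem 3**

*(i) The function $\tau$ is continuous and nonincreasing on $[0,\infty]$, and $\tau^2$ is convex on $[0,\infty)$.*

*(ii) We have $\tau(0)=\sqrt2$, $\tau(\infty)=2/\sqrt\pi$, and $\tau(h)<\sqrt2$ for all $h>0$.*

*(iii) For $0\le h<1$, $\tau(h)\ge\sqrt{2+2h}-\sqrt h$.*

For $0<h<\infty$ we have the characterization (6) but no closed formula. At $h=0$ we recover the familiar level $\sqrt{2\log d}$. For $h>0$ the threshold is strictly below the level $\sqrt2\,\sigma_k$ of Collier, Comminges and Tsybakov (2017).

#### 2.3.2 Comparison with signal detection

Let $k=d^\gamma$ with $0<\gamma<1/2$, and let $h=\gamma/(1-2\gamma)$. In units of $\varepsilon\sigma_k$, Ingster's detection boundary equals $1$ for $h\ge1/2$ and $\sqrt{2+4h}-\sqrt{2h}$ for $h<1/2$.

In both cases $\tau(h)$ is strictly larger. In the first case this follows from $2/\sqrt\pi>1$. In the second it follows from Theorem 3 (iii), because the bound there is strictly decreasing in $h$.

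Cai, Jin and Low (2007) showed that the proportion of nonzero means is estimable throughout the detectable region when these means are all equal. The gap found here is caused by a vanishing fraction of nonzero coordinates that take other values.

#### 2.3.3 Elbow in the price of adaptation

Under (3), and for $k\ge\log^2d$, the price of adaptation is $2\tilde\psi_k/\psi_k$. It equals $2$ whenever
$$d/k^2\ge(\log d)^{\pi/(4-\pi)}.$$
This factor arises because an adaptive estimator cannot add half of the largest possible hidden energy.

If $d/k^2=(\log d)^b$ with $0<b<\pi/(4-\pi)$, the price tends to $2\{\pi(1+b)/(4b)\}^{1-p/2}$. Here the need to make false alarms very rare takes over, as it does for smoothness classes. We make no claim about the nonadaptive risk when $k$ is of order $\sqrt d$ or larger.

#### 2.3.4 Optimal recovery and linear functionals

Consider the following noiseless problem. The coordinates with $|\theta_i|>\varepsilon\lambda_k$ are revealed exactly, and the others are hidden. The least worst-case error for $Q$ is then asymptotically $\psi_k/2$, which is the statistical risk in Theorem 1. The same optimal recovery problem describes other functionals.

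**Theorem 4** *Let $F$ be a fixed Lipschitz function with $F(0)=0$, and let $T_F(\theta)=\sum_iF(\theta_i/(\varepsilon\sigma_k))$. Under (3),*
$$\inf_{\hat T}\mathcal R(\hat T,T_F,B_{0,k})=\frac k2\Big(\max_{|x|\le\tau(h_k)}F(x)-\min_{|x|\le\tau(h_k)}F(x)\Big)+o(k).$$

In particular, the minimax error over $B_{0,k}$ is asymptotically $\varepsilon k\lambda_k$ for $\sum_i\theta_i$ and $\varepsilon k\lambda_k/2$ for $\sum_i|\theta_i|$. The rate for the first of these was found by Cai and Low (2004) and Collier, Comminges and Tsybakov (2017).

## 3 Proof of Theorem 3

We use three standard facts; see Ransford (1995, Chapters 2 and 3).

* *Regularization.* If a family of subharmonic functions is locally bounded above, the upper semicontinuous regularization of its supremum is subharmonic.
* *Gluing.* If $u$ and $v$ are subharmonic and agree on a line, the function equal to $\max(u,v)$ on one side of the line and to $u$ on the other is subharmonic.
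* *Phragmén–Lindelöf.* Let $u$ be subharmonic in a strip of width $l$, with nonpositive upper limits at the boundary. If $u\le Ce^{\gamma|z|}$ for some $\gamma<\pi/l$, then $u\le0$.

**Lemma 5** *We have $u_h\in\mathcal S_h$ and $\tau(h)\le\sqrt2$. Moreover:*

*(i) $u_h(x)<0$ if $|x|<\tau(h)$, and $u_h(x+iw)\ge0$ if $|x|\ge\tau(h)$;*

*(ii) if $h<\infty$, then $u_h(x+iw)\le(1+h)|w|$ for $|w|\le1$.*

*Proof.* Let $U(x)=x^2-1$ for $|x|\le1/\sqrt2$, and $U(x)=-(\sqrt2-|x|)_+^2$ otherwise. Then $U$ is $C^1$, $U''\ge-2$, and $U\le\min(x^2-1,0)$. Hence $w^2+U(x)$ belongs to $\mathcal S_0\subset\mathcal S_h$, and $\tau(h)\le\sqrt2$.

The regularization of $u_h$ satisfies the first two constraints in (5) by continuity. For the third, take the two unit half-discs centred at a real point. On each, every member of $\mathcal S_h$ is at most a common constant times the harmonic measure of the arc. This bound tends to zero at the centre. Thus the regularization lies in $\mathcal S_h$, and so it equals $u_h$.

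By symmetry $u_h$ is even in $x$ and in $w$. For $c>0$, replace $u_h(x+iw)$ on $\{x>c\}$ by its maximum with $u_h(2c-x+iw)$. By gluing, and since $|2c-x|\le x$ there, the result lies in $\mathcal S_h$. Maximality shows that $u_h$ is nondecreasing in $|x|$. Reflection in the line $w=c$ shows in the same way that it is nondecreasing in $|w|$. Upper semicontinuity gives $u_h(\tau(h))=0$, and (i) follows.

Item (ii) is the Phragmén–Lindelöf principle in the strip $0<w<1$. □

**The bound (iii).** Put $b=\sqrt{2+2h}$. The harmonic function $H=w^2+h-(b-x)^2$ equals $|z|^2-1$ on the line $x=b/2$, and it equals $w^2+h$ on the line $x=b$. Between these lines $u_h-H$ is bounded above, so $u_h\le H$ there. If $h<1$, the interval $[b/2,b-\sqrt h)$ is nonempty and $H<0$ on it. This proves (iii). It also gives $\tau(0)=\sqrt2$ and continuity at $0$.

**Convexity.** Monotonicity of $\tau$ is clear. For $j=0,1$, let $h_j<\infty$, $\tau_j=\tau(h_j)$ and $a_j\ge0$, with $a_0+a_1=1$. Put $T^2=a_0\tau_0^2+a_1\tau_1^2$. The function
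$$a_0u_{h_0}(\tau_0z/T)+a_1u_{h_1}(\tau_1z/T)$$
belongs to $\mathcal S_{a_0h_0+a_1h_1}$ and vanishes at $T$. Hence $\tau^2$ is convex, and therefore continuous on $(0,\infty)$.

**The case $h=\infty$.** Put $t=2/\sqrt\pi$. The map $z=t\cos\zeta$, with $\zeta=\alpha+i\beta$, takes the strip $0<\alpha<\pi/4$ conformally onto
$$\Omega=\{x>0,\ x^2-w^2>t^2/2\}\setminus[t,\infty).$$
The side $\alpha=0$ corresponds to the slit, and the side $\alpha=\pi/4$ to the hyperbola. On the closure of $\Omega$ define
$$V(z)=t^2\,\mathrm{Re}\big(\tfrac12\sin2\zeta-\zeta\big)=t^2\big(\tfrac12\sin2\alpha\cosh2\beta-\alpha\big).$$
Put $V(z)=V(-z)$ on the closure of $-\Omega$, and $V(z)=|z|^2-1$ elsewhere.

Let $\mu=\pi/2-2\alpha$. Since $|z|^2=t^2(\cos2\alpha+\cosh2\beta)/2$ and $t^2\pi/4=1$,
$$|z|^2-1-V(z)=\tfrac12t^2\{(1-\cos\mu)\cosh2\beta+\sin\mu-\mu\}.\tag{12}$$
This is nonnegative, because $1-\cos\mu+\sin\mu-\mu$ is nondecreasing on $[0,\pi/2]$. It vanishes to second order at $\mu=0$, so $V$ is $C^1$ across the hyperbola.

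In $\Omega$ the function $V$ is harmonic, with $|\nabla V|=2|t^2-z^2|^{1/2}$. Thus $V$ is locally Lipschitz, and $|\nabla V|\le C(1+|z|)$ in the plane. On the slit, $V=0$ and $\partial_\alpha V=t^2(\cosh2\beta-1)\ge0$. It follows that $\Delta V\ge0$ as a distribution. Setting $\beta=0$ shows that $V<0$ on $[t/\sqrt2,t)$, and $V(x)=x^2-1<0$ on $[0,t/\sqrt2]$. Hence $V\in\mathcal S_\infty$.

Conversely, let $u\in\mathcal S_\infty$. As a function of $\zeta$, $u-V$ is subharmonic in a strip of width $\pi/4$ and nonpositive on its boundary. By (12) it is at most $Ce^{2|\beta|}$. Since $2<4$, we get $u\le V$ on $\Omega$. The same holds on $-\Omega$, and elsewhere it follows from (5). Therefore $u_\infty=V$ and $\tau(\infty)=t$.

**Continuity at infinity.** Let $a>1$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$v(z)=\chi(R^{-1}\log|z|)\,V(z/a)+(1-a^{-2})w^2.$$
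The cutoff has gradient $O(1/(R|z|))$ and Laplacian $O(1/(R|z|^2))$. Hence $\Delta v\ge2(1-a^{-2})-C/R\ge0$ for large $R$.

The first and third constraints in (5) hold once $e^R\ge a$. The second holds for some finite $h$, because the cutoff has compact support. Since $v(at)=0$, we have $\tau(h)\le at$ for this $h$. Thus $\tau(h)\to t$ as $h\to\infty$.

Finally, $\tau^2(h)<2=\tau^2(0)$ for large $h$. By convexity the inequality holds for every $h>0$. □

## 4 Proof of Theorem 1

From now on $\varepsilon=1$. Constants $c$ and $C$ may change from line to line and may depend on $\delta$. They never depend on $d$, $k$, $m$ or $\theta$.

### 4.1 A preliminary lemma

We use Hörmander (1990, Theorem 4.4.2) in the following form. If $\varphi$ is subharmonic on $\mathbf C$ and $\int|J|^2e^{-\varphi}<\infty$, then $\bar\partial R=J$ has a solution with
$$\int|R|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|J|^2e^{-\varphi}.\tag{13}$$

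**Lemma 6** *Let $0<h_0\le\infty$. Let $G$ be a smooth real function with compact support disjoint from $[-\tau(h_0),\tau(h_0)]$. There are $h_1<h_0$, $\eta>0$ and $C$ with the following property. For every large $\sigma$ there is a real function $f$, even if $G$ is even, such that*
$$Ef^2(\xi_1)\le e^{-(1+\eta)\sigma^2},\qquad \sup f^2\le e^{h_1\sigma^2},\tag{14}$$
*and such that $g(x)=Ef(\sigma x+\xi_1)$ satisfies*
$$\sup_{\mathbf R}|g-G|\le C\sigma^{-2},\qquad \sup_{[-1,1]}|g''|\le C\sigma^{-2}.\tag{15}$$

*Proof.* By continuity of $\tau$, choose $h'<h_0$ and $a>1$ such that $ah'<h_0$ and $G$ is supported in $\{|x|\ge a\tau(h')\}$. The function
$$v(z)=a\,u_{h'}(z/a)+\eta|w|$$
is subharmonic. Take $\eta$ so small that $4\eta\le1-1/a$ and $h_1:=ah'+4\eta<h_0$. From (5) and $|w|\le1+w^2$,
$$v(z)\le\Psi(z):=(1-3\eta)w^2+\min\{(1-3\eta)x^2-1,\ h_1\}-3\eta.$$
By Lemma 5, $v\le C|w|$ when $|w|\le1$, and $v\ge\eta|w|$ when $x$ is in the support of $G$.

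*An entire approximation.* Let $\tilde G(x)=e^{x^2}G(x)$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. Put
$$W(z)=\chi(w)\sum_{j=0}^4\tilde G^{(j)}(x)\frac{(iw)^j}{j!}.$$
Then $|\bar\partial W|\le C|w|^4$. Apply (13) with $\varphi=\sigma^2v$ and $J=\bar\partial W$. The right side of (13) is at most
$$C\int w^8e^{-\eta\sigma^2|w|}\,dw\le C\sigma^{-18}.$$
For the resulting $R$, the function $g(z)=e^{-z^2}(W(z)-R(z))$ is entire. In particular $R$ is smooth.

Let $D$ be the disc with centre $z$ and radius $\sigma^{-2}$. The Cauchy–Pompeiu formula gives $|R(z)|\le C\sigma^2\|R\|_{L_2(D)}+C\sigma^{-2}\sup_D|\bar\partial R|$. Hence
$$|R(z)|\le C\sigma^{-7}(1+|z|^2)\exp\big(\tfrac12\sigma^2\sup_Dv\big)+C\sigma^{-2}\sup_D|\bar\partial W|.\tag{16}$$
For $|w|\le\sigma^{-2}$ this is at most $C\sigma^{-7}(1+x^2)$, which gives the first bound in (15). Since $\tau(h_0)>1$, $W$ vanishes near $[-1,1]$. Cauchy's estimate on discs of radius $\sigma^{-2}$ then gives the second bound.

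For general $z$ we have $\sigma^2\sup_D\Psi\le\sigma^2\Psi(z)+C(1+|z|)$. Also $\Psi\ge v\ge0$ on the support of $W$. So (16) implies $|g(z)|\le C\exp(\sigma^2\Psi(z)/2+2w^2)$. For large $\sigma$ this yields
$$|g(z)|\le C\exp\{\tfrac12\sigma^2(\Psi(z)+\eta w^2)\}.\tag{17}$$
Averaging $g(z)$ with $\overline{g(\bar z)}$ makes $g$ real on $\mathbf R$. If $G$ is even, we also average with $g(-z)$. Both operations preserve (15) and (17).

*The filter.* Define the real function $f(y)=Eg((y+i\xi_2)/\sigma)$. The expectation converges by (17). The law of $\xi_1+i\xi_2$ is rotation invariant, so the mean value property gives $Ef(\sigma x+\xi_1)=g(x)$. Moreover,
$$f(\sigma t)=\frac{\sigma}{\sqrt{2\pi}}\int g(x+iw)\,e^{\sigma^2(x+iw-t)^2/2}\,dw.$$
For $x=t$ this is the definition of $f$. By (17) and Cauchy's theorem it holds for every real $x$. The choices $x=t$ and $x=t/2$ give
$$f^2(y)\le Ce^{(h_1-3\eta)\sigma^2},\qquad f^2(y)\le Ce^{(1/2-3\eta/4)y^2-(1+3\eta)\sigma^2}.$$
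These imply (14) for large $\sigma$. □

### 4.2 A lemma for the upper bounds

We use the Maurey–Pisier inequality (Pisier, 1986). For a locally Lipschitz function $S$ and $r\ge2$,
$$\|S(\xi)-ES(\xi)\|_{L_r}\le C\sqrt r\,\big\|\,\|\nabla S(\xi)\|_2\big\|_{L_r}.\tag{18}$$

**Lemma 7** *For each $\delta\in(0,1/2)$ there are $\eta,C,\sigma_0>0$ with the following property. Whenever $m\ge1$ and $\sigma_m\ge\sigma_0$, there are an even function $f_m$ and a function $0\le\chi_m\le1$, with $\chi_m(t)=1$ for $|t|\ge(1+\delta)\lambda_m$, such that the estimator (7) has the form*
$$\widehat Q_m=Q_m(\theta)+2\langle\theta,\xi\rangle+D_m,\qquad Q_m(\theta)=\sum_i\theta_i^2\chi_m(\theta_i).$$
*For all $0\le p<2$, $k\ge1$, $\theta\in B_{p,k}$ and $r\ge2$, the remainder satisfies*
$$\|D_m\|_{L_r}\le C\{k+r\log d+re^{-\eta\sigma_m^2}(m+k)\}.$$

*Proof.* Write $\sigma=\sigma_m$. By compactness of $[0,\infty]$, it suffices to treat $h_m$ in some neighbourhood of each fixed $h_0$.

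Take a smooth even $\chi$ with values in $[0,1]$. Let it vanish near $[-\tau(h_0),\tau(h_0)]$ and equal $1$ for $|x|\ge(1+\delta/2)\tau(h_0)$. Write $x^2\chi(x)=G_1(x)+G_2(x)$ with smooth even terms, where $G_1$ is compactly supported outside $[-\tau(h_0),\tau(h_0)]$ and $G_2$ vanishes on $[-b,b]$ for some $b>\sqrt2$.

If $h_0=0$, take $G_1=f=0$. Otherwise let $f$ be given by Lemma 6 for $G_1$. Define
$$f_m(y)=\sigma^2\{f(y)+G_2(y/\sigma)\},\qquad \chi_m(t)=\chi(t/\sigma).\tag{19}$$
Decrease $\eta$ if necessary, and choose the neighbourhood so that $(1+\delta/2)\tau(h_0)\le(1+\delta)\tau(h_m)$ and, if $h_0>0$, $h_m\ge h_1+\eta$. Note that $\sum_i\min(\theta_i^2,1)\le k$ on $B_{p,k}$.

*Bias.* The function $\beta(x)=Ef_m(\sigma x+\xi_1)-\sigma^2x^2\chi(x)$ is even. The derivatives of $G_2$ of orders two and four are bounded. With (15), this gives $|\beta|\le C$ on $\mathbf R$ and $|\beta''|\le C$ on $[-1,1]$. Hence
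$$|ED_m|\le\sum_i|\beta(\theta_i/\sigma)-\beta(0)|\le C\sum_i\min(\theta_i^2,1)\le Ck.$$

*The bounded part.* The function $t\mapsto Ef^2(t+\xi_1)$ is even. It and its second derivative are bounded by $C\sup f^2$. Since $de^{-\sigma^2}=m^2$ and $e^{h_m\sigma^2}=m$, (14) gives
$$\sum_iEf^2(y_i)\le Ce^{-\eta\sigma^2}(m^2+km),\qquad \sup f^2\le me^{-\eta\sigma^2}.$$
By Bernstein's inequality, the centred version of $\sigma^2\sum_if(y_i)$ has $L_r$ norm at most $Cr\sigma^2e^{-\eta\sigma^2/2}(m+k)$.

*The thresholding part.* Let $S(\xi)=\sigma^2\sum_iG_2(y_i/\sigma)-2\langle\theta,\xi\rangle$. Use $|G_2'(x)|\le C(|x|-b)_+$ when $|\theta_i|\le\sigma$, and $|G_2'(x)-2x|\le C$ otherwise. This gives
$$|\partial_iS|\le C\{\min(|\theta_i|,\sigma)+(|\xi_i|-b\sigma)_+\}.$$
The vector of first terms has Euclidean norm at most $\sqrt{k\log d}$. The Euclidean norm of the vector of second terms is a $1$-Lipschitz function of $\xi$, with second moment at most
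$$2de^{-b^2\sigma^2/2}=2m^2e^{-(b^2-2)\sigma^2/2}.$$
Two applications of (18) yield
$$\|S-ES\|_{L_r}\le C\sqrt r\,\big\{\sqrt{k\log d}+me^{-(b^2-2)\sigma^2/4}+\sqrt r\big\}.$$
Add the three bounds, use $\sqrt{rk\log d}\le k+r\log d$, and decrease $\eta$. □

For $\theta\in B_{p,k}$, the energy missed by $Q_m$ satisfies
$$0\le Q(\theta)-Q_m(\theta)\le\sum_i\theta_i^2\,\mathbf 1\{|\theta_i|<(1+\delta)\lambda_m\}\le(1+\delta)^2k\lambda_m^{2-p}.\tag{20}$$

### 4.3 A lemma for the lower bounds

The next lemma shows that the common value of many coordinates below the threshold can be concealed by a negligible number of other coordinates.

**Lemma 8** *Assume (3) and $h_k\to h\in[0,\infty]$, and write $\sigma=\sigma_k$. Fix $x_0,x_1\in(-\tau(h),\tau(h))$, and let $1\le n\le k$. There are priors $\Pi_0,\Pi_1$ with the following properties.*

*(i) The total variation distance between the two marginal laws of $y$ tends to zero.*

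*(ii) Under $\Pi_j$ there is a random set $I$, with $|I|$ binomial with parameters $d$ and $n/d$, such that $\theta_i=\sigma x_j$ for $i\in I$. With probability tending to one,*
$$\sum_{i\notin I,\ \theta_i\ne0}(1+\theta_i^2)\le k/\sigma.\tag{21}$$

*Proof.* Let $k'=k/\sigma^2$, and let $\omega$ be the probability density proportional to $(1+y^2)^{-3}$. Then $\omega*\phi\ge c(1+y^2)^{-3}$. Put
$$\Lambda=d\,\phi+k'\,\omega*\phi,$$
and let $\|\cdot\|$ be the norm of $L_2(dy/\Lambda)$. Let $\mathcal C$ be the symmetric convex set of functions $\nu*\phi$, where $\nu$ is a finitely supported signed measure with $\int(1+t^2)\,|\nu|(dt)\le k'$.

We claim that, for large $d$, the distance from $n\phi(\cdot-\sigma x_j)$ to $\mathcal C$ is less than $1/\sigma$. Suppose that this fails along a subsequence. Projection on the closure of $\mathcal C$ gives a function $f$ with $\int f^2\Lambda=1$ such that $g(z)=\int f(y)\phi(y-\sigma z)\,dy$ satisfies
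$$n\,g(x_j)\ge\frac1\sigma+k'\sup_{x\in\mathbf R}\frac{|g(x)|}{1+\sigma^2x^2}.$$
In particular,
$$g(x_j)\ge\frac1{k\sigma},\qquad |g(x)|\le\sigma^2(1+\sigma^2x^2)\,g(x_j).$$

The function $g$ is entire. Since $|\phi(y-\sigma z)|=e^{\sigma^2w^2/2}\phi(y-\sigma x)$, the Cauchy–Schwarz inequality with each of the two terms of $\Lambda$ gives
$$|g(z)|\le d^{-1/2}e^{\sigma^2|z|^2/2},\qquad |g(z)|\le Ck'^{-1/2}(1+\sigma^2x^2)^{3/2}e^{\sigma^2w^2/2}.$$
Put $\tilde g(z)=e^{-z^2}g(z)/(C_1\sigma^5g(x_j))$, where $C_1$ is a large constant. Recall that $k/\sqrt d=e^{-\sigma^2/2}$ and $\sqrt k=e^{h_k\sigma^2/2}$. The preceding bounds become
$$\log|\tilde g(z)|\le w^2-1+\tfrac12\sigma^2(|z|^2-1),$$
$$\log|\tilde g(z)|\le w^2+\tfrac12\sigma^2(w^2+h_k),\qquad \log|\tilde g(x)|\le0.$$
Therefore $u=(1+\sigma^2/2)^{-1}\log|\tilde g|$ belongs to $\mathcal S_{h_k}$. By construction $u(x_j)\to0$.

By continuity of $\tau$, there is a fixed $h'\in[0,\infty]$ with $|x_j|<\tau(h')$ and $h_k\le h'$ for large $d$. Then $u(x_j)\le u_{h'}(x_j)<0$. This contradiction proves the claim.

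Let $\nu_0,\nu_1$ be the measures provided by the claim, and let $\nu^+-\nu^-$ be the Jordan decomposition of $\nu_1-\nu_0$. Writing $e_t$ for the unit mass at $t$, put
$$\mu_0=ne_{\sigma x_0}+k'\omega+\nu^+,\qquad \mu_1=ne_{\sigma x_1}+k'\omega+\nu^-.$$
Then $\|(\mu_1-\mu_0)*\phi\|\le2/\sigma$. The total masses $|\mu_j|$ are $o(d)$ and differ by at most $2k'$.

Under $\Pi_j$, draw the coordinates independently from $(1-|\mu_j|/d)e_0+\mu_j/d$. Let $I$ consist of the indices drawn from the first term of $\mu_j$. The sum in (21) has mean at most $Ck'$, so (ii) follows from Markov's inequality.

Let $p_j$ be the density of one observation under $\Pi_j$. We have $d\,p_0\ge\Lambda/2$ and $\|\phi\|\le d^{-1/2}$. Hence
$$d\int\frac{(p_1-p_0)^2}{p_0}\le2\,\|d\,p_1-d\,p_0\|^2\le2\Big(\frac2\sigma+\frac{2k'}{\sqrt d}\Big)^2\to0.$$
The chi-square divergence between the product laws therefore tends to zero, which gives (i). □

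We use the lemma as follows. Suppose that both priors put mass $1-o(1)$ on $\Theta$, and that $T(\theta)=T_j+o_P(\Delta)$ under $\Pi_j$, where $\Delta=|T_1-T_0|$. Every estimator satisfies
$$\min(|\hat T-T_0|,\Delta)+\min(|\hat T-T_1|,\Delta)\ge\Delta.$$
Taking expectations and using (i), we obtain
$$\inf_{\hat T}\mathcal R(\hat T,T,\Theta)\ge(\tfrac12-o(1))\Delta.\tag{22}$$

### 4.4 Finishing the proof of Theorem 1

**Upper bounds.** Put $\psi'=(1+\delta)^2\psi_k$, $a=Q_k(\theta)$ and $X=\widehat Q_k-a$. By Lemma 7 and (20), on $B_{p,k}$,
$$a\le Q(\theta)\le a+\psi',\qquad \|X\|_{L_\rho}\le C(k+\|\theta\|_2).$$
Since $k=o(\psi_k)$, the estimator $\widehat Q_k+\psi'/2$ has risk at most $\psi'/2+o(\psi_k)$ on $\Theta_{p,k}$.

For the norm, use
$$\hat T=\tfrac12\Big\{\sqrt{(\widehat Q_k)_+}+\sqrt{(\widehat Q_k)_++\psi'}\Big\}.$$
With $a$ in place of $\widehat Q_k$, its error would be at most $\sqrt{\psi'}/2$. The replacement changes $\hat T$ by at most $\min(|X|^{1/2},|X|/\sqrt a)$. Use the first term when $a\le\psi_k$ and the second otherwise. Since $\|\theta\|_2\le\sqrt{a+\psi'}$, the $L_\rho$ norm is $o(\psi_k^{1/2})$ in both cases. Now let $\delta\downarrow0$.

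**Lower bounds.** Passing to subsequences, assume $h_k\to h$. Apply Lemma 8 with
$$x_0=0,\qquad 0<x_1<\tau(h),\qquad n=(1-\delta)k/(\sigma_kx_1)^p.\tag{23}$$
By (3), $n\to\infty$. Under $\Pi_0$, with probability tending to one, $Q(\theta)\le k/\sigma_k$ and $\theta\in\Theta_{p,k/\sigma_k}$. Under $\Pi_1$,
$$\sum_i|\theta_i|^p=(1-\delta+o_P(1))k,\qquad Q(\theta)=(1-\delta+o_P(1))\,k(\sigma_kx_1)^{2-p}.\tag{24}$$
The last expression is $o_P(k^2)$ by (3), so $\Pi_1(\Theta_{p,k})\to1$. Apply (22) to $Q$ and to $Q^{1/2}$. Then let $\delta\downarrow0$ and $x_1\uparrow\tau(h)$. □

## A Proof of Theorem 2

### A.1 Upper bound

We fix $\delta$ and prove (11) with $(1+\delta)^2$ on the right, uniformly in $p\le2-\delta$ and $\rho\le1/\delta$. A diagonal choice of $\delta_d$ then gives (11).

Uniformly in $k\in K$,
$$k+\ell\log d=o(\tilde\psi_k).\tag{25}$$
Indeed, $s_k^2\ge\ell$ gives $k=o(\tilde\psi_k)$. If $k<\ell\log d$, then $s_k^2\sim\log d$, and $k\ge\log d$ gives $\ell\log d=o(\tilde\psi_k)$. By (25), the term $2\langle\theta,\xi\rangle$ is negligible on $\Theta_{p,k}$, so the second assertion of (i) follows from (11).

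Define
$$Z(a)=\max_{m\in M(a)}(|D_m|-m)_+,\qquad b(a)=\min_{m\in M(a)}\{Q(\theta)-Q_m(\theta)+2m\}.$$
Since $Q_m\le Q$ for every $m$, (9) gives
$$|Q^*-Q(\theta)-2\langle\theta,\xi\rangle|\le Z(\hat a)+b(\hat a).\tag{26}$$

**The test.** Let $m\in M\setminus M(A)$. Coordinate $i$ contributes between $0$ and $C\min(\theta_i^2,1)$ to $EN_m$. We also have $q_m\le e^{-2s_m^2}$ and $m^2=e^{-s_m^2}d\log d$. Therefore
$$0\le EN_m\le Ck,\qquad \mathrm{Var}\,N_m\le\frac{t_m^2}{\ell^2\log d}+EN_m,\qquad t_m\ge\frac{\sqrt d}{(\log d)^{A+1}}.\tag{27}$$

**The stochastic term.** Let $a\in\{1/4,A\}$ and $\kappa=(\log d)^{-\eta a}$. For large $d$ the grid has at most $\log d$ points. Apply Lemma 7, Markov's inequality and a union bound. For every $r\ge\ell$, with probability at least $1-e^{\ell-r}$,
$$Z(a)\le C\{k+r\log d+r\kappa k+r\sqrt d\,\mathbf 1(Cr\kappa>1)\}.$$
Thus $Z(a)$ is stochastically smaller than the right side evaluated at $\ell$ plus a standard exponential variable. Since $\ell\kappa\to0$,
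$$\|Z(a)\|_{L_{2\rho}}\le C\big\{k+\ell\log d+\sqrt d\exp(-c(\log d)^{\eta a})\big\}.$$
For $a=A$ this is $o(\tilde\psi_k)$, because $\eta A\ge3$. For $a=1/4$ it is $o(\tilde\psi_k)$ when $k\ge\sqrt d(\log d)^{-A-2}$, and it is always $O(\sqrt d)$.

If $k<\sqrt d(\log d)^{-A-2}$, then (27) gives $EN_m\le t_m/2$ for every tested $m$. Bernstein's inequality and a union bound give $P(\hat a=1/4)\le\exp(-c\ell^2\log d)$. By the Cauchy–Schwarz inequality this event contributes a negligible amount. Hence $\|Z(\hat a)\|_{L_\rho}=o(\tilde\psi_k)$ in all cases.

**The missed energy.** Let $m$ be the largest grid point not exceeding $k$. Then $s_m\sim s_k$. If $m\in M(1/4)$, then also $\sigma_m\sim\sigma_k$ and $h_m/h_k\to1$. Continuity of $\tau$ on $[0,\infty]$ then gives $\lambda_m\sim\lambda_k$.

Note that $b(1/4)\le b(A)$. If $m\in M(A)$, then (20) gives
$$b(A)\le\{(1+\delta)^2+o(1)\}\tilde\psi_k,\tag{28}$$
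which is what we need.

Suppose that $m\notin M(A)$. The largest point $m'$ of $M(A)$ satisfies $m'\le k$ and $\lambda_{m'}^2\le2(A\ell+\log4)$. Let $n$ be the number of coordinates with $|\theta_i|>(1+\delta)s_m$. Applying (20) to $m'$ gives
$$b(A)\le C\tilde\psi_k,\qquad b(A)\le(1+\delta)^2ks_m^{2-p}+Cn\ell+2k.$$
If $n\le k/\ell$, then (28) follows again.

If $n>k/\ell$, then for large $d$,
$$EN_m\ge n\{P(\xi_1>(1-\delta)s_m)-q_m\}\ge\frac m\ell\,e^{-(1-\delta)s_m^2/2}\ge2t_m,$$
where the last step uses $s_m^2\ge\ell$. By (27) and Chebyshev's inequality, $P(\hat a=A)\to0$. This event therefore contributes $o(\tilde\psi_k)$ to $\|b(\hat a)\|_{L_\rho}$.

It remains to bound $b(1/4)$. If $m\in M(1/4)$, apply (20) to $m$. Otherwise apply it to the largest point $m''$ of $M(1/4)$, for which $m''\le k$ and $\lambda_{m''}^2\le\ell/2+2\log4\le s_k^2$. Either way, $b(1/4)$ is bounded by the right side of (28). Together with (26), this proves (i).

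### A.2 Lower bound

Take any sequence $k\in[\log^2d,\sqrt d)$. Passing to subsequences, assume that $h_k\to h$ and that one of the following cases holds throughout.

**The case $\lambda_k\ge s_k$.** Here $2\sigma_k^2\ge\sigma_k^2+\ell$, so (3) holds. Put $k_0=k/\sigma_k$. Then $k_0\in K$ and $\tilde\psi_{k_0}=o(\tilde\psi_k)$.

Use the priors (23). Since $\Pi_0(\Theta_{p,k_0})\to1$, the assumption on $\hat Q$ gives $\hat Q=o_P(\tilde\psi_k)$ under $\Pi_0$. By Lemma 8 (i), the same holds under $\Pi_1$. From (24),
$$\liminf\mathcal R(\hat Q,Q,\Theta_{p,k})/\tilde\psi_k\ge(1-\delta)(x_1/\tau(h))^{2-p}.$$
Let $\delta\downarrow0$ and $x_1\uparrow\tau(h)$.

**The case $\lambda_k<s_k$.** Here $(4/\pi-1)\sigma_k^2<\ell$, so $k=d^{1/2-o(1)}$. The assumption at the left end of $K$ gives $E_0|\hat Q|\le C\log^2d$. Hence $P_0(|\hat Q|>k)\le d^{-1/3}$ for large $d$.

Fix $0<x<1$ and put $n=(1-\delta)k/(xs_k)^p$. Let the coordinates be independent, equal to $xs_k$ with probability $n/d$ and to zero otherwise. The likelihood ratio of this mixture has second moment under $P_0$ at most
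$$\exp(k^2e^{x^2s_k^2}/d)=\exp\big(e^{-(1-x^2)s_k^2}\log d\big)=d^{o(1)}.$$
By the Cauchy–Schwarz inequality, $|\hat Q|\le k=o(\tilde\psi_k)$ with probability tending to one under the mixture. The prior concentrates on $\Theta_{p,k}$, and under it $Q(\theta)/\tilde\psi_k\to(1-\delta)x^{2-p}$ in probability. Let $\delta\downarrow0$ and $x\uparrow1$. □

## B Proof of Theorem 4

Passing to subsequences, assume $h_k\to h_0$. Write $\sigma=\sigma_k$.

**Upper bound.** Put $t=\tau(h_0)+2\delta$ and $F_t(x)=F(\max(-t,\min(x,t)))$. Let $G$ be the convolution of $F-F_t$ with a smooth probability density supported in $[-\delta,\delta]$. Then $G$ vanishes near $[-\tau(h_0),\tau(h_0)]$, and its derivatives of every positive order are bounded. Also $|F-F_t-G|\le L\delta$, where $L$ is the Lipschitz constant of $F$.

Split $G=G_1+G_2$ and choose $f$ as in the proof of Lemma 7, without requiring evenness. Let $S$ be $\sum_i\{f(y_i)+G_2(y_i/\sigma)\}$ minus its expectation at $\theta=0$. We compare $S$ with $\sum_iG(\theta_i/\sigma)$ for $\theta\in B_{0,k}$.

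Zero coordinates contribute no bias, and each other coordinate contributes $O(\sigma^{-2})$. By (14), the sum of the $f(y_i)$ has variance at most $dEf^2(\xi_1)+k\sup f^2=o(k^2)$, and its terms are uniformly $o(k)$. The partial derivatives of $\sum_iG_2(y_i/\sigma)$ are bounded by $C$ on the support of $\theta$ and by $C(|\xi_i|-b\sigma)_+$ elsewhere. Bernstein's inequality and (18) therefore give
$$\Big\|S-\sum_iG(\theta_i/\sigma)\Big\|_{L_\rho}=o(k).$$

Since $F(0)=0$, the sum $\sum_iF_t(\theta_i/\sigma)$ lies in $[k\min F_t,\,k\max F_t]$. Adding the midpoint of this interval to $S$ gives an estimator with risk at most
$$\frac k2(\max F_t-\min F_t)+L\delta k+o(k).$$
Let $\delta\downarrow0$.

**Lower bound.** We may assume that $F$ is not constant on $[-\tau(h_0),\tau(h_0)]$. Apply Lemma 8 with $n=(1-\delta)k$ and with $x_0,x_1\in(-\tau(h_0),\tau(h_0))$ such that $F(x_0)\ne F(x_1)$. Both priors concentrate on $B_{0,k}$. By (21) and $|F(x)|\le L|x|$,
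$$T_F(\theta)=(1-\delta)kF(x_j)+o_P(k)\quad\text{under }\Pi_j.$$
Apply (22), take the supremum over $x_0$ and $x_1$, and let $\delta\downarrow0$. □
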